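# The Optimal Size of Bayesian Pseudocoresets for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian pseudocoreset replaces a dataset by a few weighted synthetic points with nearly the same posterior. Pseudocoresets were introduced to overcome the limits of data subsets in high dimensions, but their advantage was proved only in a model with an exact sufficient statistic. We determine their optimal size, up to logarithmic factors, for logistic regression with $N\asymp d^a$ Gaussian covariates in $\mathbb R^d$, for every $a>1$. The answer is a staircase. For each $k\ge2$, there are $O(d^{k-1})$ pseudopoints with Kullback–Leibler (KL) error about $d(d/N)^k$. When this error is below one, no pseudocoreset improves on it by a polynomial factor until its size approaches $\min\{N,d^k\}$. Subsets of the real data lag by at least one full step, so they need nearly $d$ times as many points, or almost the whole dataset. We also identify when compression is impossible and $(1-o(1))N$ pseudopoints are necessary. The lower bounds allow arbitrary locations and nonnegative weights, of unlimited magnitude and precision.

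## 1 Introduction

Posterior inference typically evaluates the likelihood of every datapoint many times. A *Bayesian coreset* [11, 4] reduces this cost by retaining a small weighted subset of the data. Manousakas, Xu, Mascolo and Campbell [18] showed that subsets can fail in high dimensions, and proposed optimizing the locations of the points as well as their weights. For a Gaussian mean, one such *pseudopoint* is exact. For logistic regression, which has no sufficient statistic of fixed size, their evidence was experimental. This leaves open how many pseudopoints are needed, and how much is gained by leaving the dataset.

Existing guarantees mostly concern subsets. Subsampling followed by weight optimization gives coresets of size polylogarithmic in $N$, with dimension-dependent constants [6, 19, 3]. Under regularity conditions, any accurate coreset has at least $d$ points [3]. Later work on pseudocoresets has concentrated on objectives and algorithms [14]. Synthetic points that match Taylor expansions or likelihood profiles go back to data squashing [7, 16], and polynomial approximate sufficient statistics store about $d^k$ numbers at degree $k$ [10]. For Gaussian approximations of the logistic posterior, total variation bounds of order $d/\sqrt N$ are available [13, 12]. None of these results determines the size of an optimal pseudocoreset.

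In this work, we find that size for Gaussian covariates, throughout the range of polynomial sample sizes and polynomially small errors, apart from the boundaries between steps (Corollary 4). A parameter count suggests the answer: a pseudopoint has about $d$ free parameters, while a real datapoint has only its weight. Two obstacles separate this count from a proof. First, weights are nonnegative, so unwanted Taylor terms cannot simply be subtracted. Second, a distant or heavily weighted pseudopoint has a log-likelihood far from any low-degree polynomial. We overcome the first by building small groups of pseudopoints that act as signed monomials. We overcome the second by restricting the posterior to a small region, on which all but a few pseudopoints are nearly polynomial.

## 2 Coresets for Logistic Regression

Let $\varphi(t):=\log(1+e^{-t})$. The data are independent pairs with
$$x_n\sim\mathcal N(0,I_d),\qquad \mathbb P(y_n=y\mid x_n)=e^{-\varphi(y\,x_n\cdot\theta_0)},\quad y\in\{-1,1\},$$
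where $|\theta_0|=b>0$ is fixed. Under the prior $\mathcal N(0,I_d)$, the posterior is
$$\pi\propto e^{-U},\qquad U(\theta):=\tfrac12|\theta|^2+\sum_{n=1}^N\varphi(y_nx_n\cdot\theta).$$
A pseudocoreset of size $M$ consists of locations $u_m\in\mathbb R^d$ and weights $w_m\ge0$. Absorbing the labels into the locations, its posterior is
$$\pi_{u,w}\propto e^{-V},\qquad V(\theta):=\tfrac12|\theta|^2+\sum_{m=1}^Mw_m\varphi(u_m\cdot\theta).$$
It is a *coreset* if every $u_m$ is one of the $y_nx_n$. As in [18], the objective is $\mathrm D_{\rm KL}(\pi_{u,w}\|\pi)$.

Throughout, $d\to\infty$ and $N\asymp d^a$ for a fixed $a>1$. "With high probability" means with probability tending to one. We write $L:=\log N$, and a tilde on $O,\Omega,\Theta$ hides powers of $L$. The relevant error levels are
$$\mathcal E_k:=d\,(d/N)^k .$$
To see where they come from, note that $x_n\cdot\theta$ varies by about $\sqrt{d/N}$ under the posterior. The Taylor term of $U$ of order $k+1$ therefore has $N$ random summands of size $(d/N)^{(k+1)/2}$. Their squares add up to $\mathcal E_k$.

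### 2.1 The limits of real datapoints

**Proposition 1.** *Fix an integer $k\ge2$ and $\alpha,\delta\in(0,1)$. With high probability, every coreset of size*
$$M\le\min\{(1-\alpha)N,\ d^k/L^{2k+1}\}\tag{1}$$
*satisfies $\mathrm{TV}(\pi_{u,w},\pi)\ge N^{-\delta}\min\{1,\sqrt{\mathcal E_{k-1}}\}$.*

The proof is in Supp. C. By Pinsker's inequality, both directions of KL divergence are then at least $N^{-2\delta}\min\{1,\mathcal E_{k-1}\}$.

## 3 Optimal Pseudocoresets

### 3.1 Construction

**Theorem 2.** *Fix an integer $k\ge2$. With high probability, there is a pseudocoreset of size $O(d^{k-1})$ with*
$$\mathrm D_{\rm KL}(\pi_{u,w}\|\pi)=\tilde O(\mathcal E_k).$$
*For $k=2$ and $a\le2$, size $d+1$ suffices.*

The proof is in Supp. B. Classically, a form of degree $k$ is a signed sum of $O(d^{k-1})$ powers of linear forms [1]. Such powers can in turn be approximated by signed combinations of shifted activation functions [20]. A pseudocoreset has neither signed weights nor free shifts.

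We obtain shifts by moving pseudopoints in the direction of $\theta_0$. Since $\int\varphi^{(i)}=0$ for $i\ge3$, spreading positive weight along this direction cancels the terms of degree three or more in the other directions. Perturbing the weights then produces such terms with either sign. Each group of points also adds curvature, and the total cannot exceed the curvature of the true posterior. The proof shows that this budget suffices.

### 3.2 Lower bound

**Theorem 3.** *Fix an integer $k\ge2$ and $\alpha,\delta\in(0,1)$. With high probability, every pseudocoreset whose size satisfies Eq. (1) has*
$$\mathrm{TV}(\pi_{u,w},\pi)\ge N^{-\delta}\min\{1,\sqrt{\mathcal E_k}\},$$
*and every pseudocoreset of size at most $d$ has $\mathrm{TV}(\pi_{u,w},\pi)=1-o(1)$.*

The proof is in Supp. C. Parameter counting is a classical route to lower bounds for sums of ridge functions [17]. Here we need it for a typical dataset, from closeness of distributions alone, and with the sharp constant in $(1-\alpha)N$. Discretizing all the pseudopoints would lose that constant. We discretize only the few that are not locally polynomial, together with a small fraction of the coordinates of the others. The remaining parameters enter linearly and can be projected out.

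## 4 Size and Accuracy

Let $M_{\rm ps}$ and $M_{\rm core}$ be the smallest sizes of a pseudocoreset and a coreset with $\mathrm D_{\rm KL}(\pi_{u,w}\|\pi)\le d^{-\beta}$.

**Corollary 4.** *Fix $\beta>0$ such that $(1+\beta)/(a-1)$ exceeds $1$ and is not an integer, and let $k:=\lceil(1+\beta)/(a-1)\rceil$. With high probability,*
$$M_{\rm ps}=\tilde\Theta\big(\min\{N,d^{k-1}\}\big),\qquad M_{\rm core}=\tilde\Omega\big(\min\{N,d^{k}\}\big).$$
*Moreover, $M_{\rm ps}=(1-o(1))N$ if $a<k-1$, and $M_{\rm core}=(1-o(1))N$ if $a<k$.*

*Proof.* We have $\mathcal E_k\ll d^{-\beta}\ll\min\{1,\mathcal E_{k-1}\}$, with polynomial gaps. Apply Theorem 2 and Proposition 1 at $k$, and Theorem 3 at $k-1$. If $k=2$, use the second claim of Theorem 3 instead. ∎

If $(1+\beta)/(a-1)\le1$, the same theorems give $M_{\rm ps}=\Theta(d)$. The following table illustrates the case $\beta=4$.

| Sample size $N\asymp d^a$ | Optimal pseudocoreset | Any coreset |
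|---|---|---|
| $1<a<8/3$ | $(1-o(1))N$ | $(1-o(1))N$ |
| $8/3<a<3$ | $\tilde\Theta(d^2)$ | $(1-o(1))N$ |
| $3\le a<7/2$ | $\tilde\Theta(d^2)$ | $\tilde\Omega(d^3)$ |
| $7/2<a<6$ | $\Theta(d)$ | $\tilde\Omega(d^2)$ |

Compression begins abruptly, and after that point more data permit a smaller summary. For $3/2<a<2$ and $0<\beta<2a-3$, the optimal pseudocoreset has exactly $d+1$ points, while a coreset cannot discard any fixed fraction of the data.

## 5 Conclusion

We determined the trade-off between size and accuracy for pseudocoresets in high-dimensional logistic regression. Whenever a coreset can compress the data by a polynomial factor, synthetic points save a further factor of at least $d$, up to logarithms, in the range of Corollary 4.

The results assume Gaussian covariates and no intercept. They leave open the logarithmic factors, the boundaries between steps, and the optimal size at constant error when $a\le3/2$. For $a>2$ our construction uses $\theta_0$. It therefore bounds the optimum of the variational problem in [18], but does not show that gradient methods find it.

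## Broader Impact

These results indicate when a small summary can be trusted and when further optimization cannot help. The pseudopoints constructed here need not resemble real records, and they carry no privacy guarantee.

---

# Supplementary Material

## A Technical Results

Constants $c,C>0$ may depend on the fixed parameters, but not on $d$. We write $\gamma$ for the standard Gaussian measure, $\rho:=\pi_{u,w}$, and
$$T_j(\theta):=\sum_n\varphi^{(j)}(x_n\cdot\theta)\,x_n^{\otimes j}.$$
Since $\varphi(-t)=\varphi(t)+t$, the labels affect only the linear part of $U$. For $j\ge2$, the derivative $\varphi^{(j)}$ is a polynomial of degree exactly $j$ in $1/(1+e^t)$. It has parity $(-1)^j$ and satisfies $|\varphi^{(j)}|\le C\varphi''\le Ce^{-|t|}$.

Wick's formula gives, for $x\sim\gamma$ and every tensor $A$,
$$\mathbb E\langle A,x^{\otimes j}\rangle^2\le Cd^{\lfloor j/2\rfloor}\|A\|_F^2.\tag{2}$$
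If $H$ is convex with minimizer $\theta^*$, then under the probability density proportional to $e^{-H}$,
$$\mathbb P\big(H(\theta)-H(\theta^*)\ge t\big)\le2^de^{-t/2}.\tag{3}$$
Indeed, normalize so that $H(\theta^*)=0$. Then $H(\theta)/2\ge H((\theta+\theta^*)/2)$, and a change of variables gives $\mathbb Ee^{H/2}\le2^d$.

**Lemma 5.** *Fix $j\ge2$ and $\alpha>0$. The following hold with high probability.*

1. *$d/2\le|x_n|^2\le2d$ and $\|x_n\|_\infty\le L$ for all $n$.*
2. *$\nabla^2U\preceq CNI$ everywhere, $\nabla^2U\succeq cNI$ where $|\theta-\theta_0|\le1$, and $|\nabla U(\theta_0)|\le C\sqrt{Nd}$.*
3. *Whenever $b/3\le|\theta|\le3b$, all but $\alpha N/4$ indices satisfy $|\varphi^{(j)}(x_n\cdot\theta)|\ge c_0$, for a constant $c_0>0$.*
4. *$\sup_\theta\|\nabla^3U(\theta)\|_F^2\le CN(d^3+Nd)L$.*
5. *$\pi(|\theta-\theta_0|\ge t)\le e^{-cN\min\{t,t^2\}}$ for $t\ge C\sqrt{d/N}$.*
6. *For every unit vector $v$, the density of $v\cdot\theta$ under $\pi$ is at most $C\sqrt N$.*

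*Proof.* Part 1 and the bound $\sum_nx_nx_n^T\preceq4NI$ are standard [22]. The latter bounds the Hessian from above. Given the covariates, $\nabla U(\theta_0)-\theta_0=\sum_n\epsilon_nx_n$ with independent, bounded, centered $\epsilon_n$. This vector is sub-Gaussian with variance proxy $CN$, which bounds the gradient.

Slabs have VC dimension $O(d)=o(N)$, so their empirical frequencies converge uniformly. Thus, for $|\theta|\le b+1$ and unit $v$, a constant fraction of the data have both $|x_n\cdot\theta|\le2(b+1)$ and $|x_n\cdot v|\ge1/2$. This completes part 2. Part 3 follows in the same way, because $\varphi^{(j)}$ has finitely many zeros.

Consider the matrix with rows $x_n^{\otimes3}$. By Eq. (2), part 1 and the matrix Chernoff inequality [21], its squared operator norm is at most $C(d^3+Nd)L$. Since $\varphi'''$ is bounded, part 4 follows.

Part 2 and convexity give $U(\theta)-U(\theta_0)\ge cN\min\{t,t^2\}$ when $|\theta-\theta_0|\ge t\ge C\sqrt{d/N}$. Eq. (3) then gives part 5. Finally, a density on a line whose potential has second derivative at most $CN$ is bounded by $\sqrt{CN}$. Conditioning on the coordinates orthogonal to $v$ gives part 6. ∎

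The next lemma uses the stationarity conditions of Gaussian variational inference, following [13].

**Lemma 6.** *Let $\nu\propto e^{-H}$, with $H$ smooth and $0\prec\lambda I\preceq\nabla^2H\preceq\Lambda I$. There is $q=\mathcal N(\mu,S^2)$ with $\Lambda^{-1}I\preceq S^2\preceq\lambda^{-1}I$, $\mathbb E_q\nabla H=0$, and*
$$\mathrm D_{\rm KL}(q\|\nu)\le\lambda^{-3}\,\mathbb E_q\|\nabla^3H\|_F^2.$$

*Proof.* Minimize the divergence over Gaussians. The minimum is attained by coercivity, and it satisfies $\mathbb E_q\nabla H=0$ and $\mathbb E_q\nabla^2H=S^{-2}$. Hence the field $G:=\nabla H-S^{-2}(\theta-\mu)$ and its Jacobian both have mean zero under $q$. The log-Sobolev inequality for $\nu$ [2] bounds the divergence by $\mathbb E_q|G|^2/(2\lambda)$. Now apply the Poincaré inequality for $q$ twice. ∎

**Lemma 7.** *Consider the functions $z\mapsto\min\{N,h(v\cdot z)\}$, where $|v|=1$ and $h(t)=w\varphi(t_0+t_1t)+t_2+t_3t$ is nonnegative, with $w\ge0$. For each fixed $C'$, this class has an $N^{-C'}$-cover in $L^1(\gamma)$ of logarithmic cardinality $O(dL)$.*

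*Proof.* Recall that $\varphi''(t)=1/(4\cosh^2(t/2))$. Taking square roots turns the equation $h''=\tilde h''$ into the vanishing of a sum of four exponentials. Such a sum has at most three zeros or vanishes identically. So $h-\tilde h$ changes sign at most five times.

Two opposite alternating patterns on seven points would force six sign changes. The univariate class therefore has pseudo-dimension at most six. A $[0,N]$-valued class of pseudo-dimension six has $L^1$ covering number at most $C(N/\epsilon)^6$ at scale $\epsilon$, under any probability measure [9].

Sublevel sets of $h$ are intervals. Also, $v\cdot z$ and $v'\cdot z$ lie on opposite sides of a given point with probability at most $C|v-v'|^{1/2}$. Integrating over levels, changing $v$ to $v'$ costs at most $CN|v-v'|^{1/2}$ in $L^1(\gamma)$. A polynomially fine net of the sphere completes the cover. ∎

## B Proof of Theorem 2

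If $a\le k-1$, use the whole dataset. We therefore assume $a>k-1$.

### B.1 The case $a\le2$

Here $k=2$. Let $\chi\ge0$ be a smooth, convex, radial function whose second and third derivatives are bounded by a constant in operator norm. Choose it to vanish on the ball of radius $1/2$ and to satisfy $\nabla^2\chi\succeq I$ outside the unit ball. Apply Lemma 6 to $H:=U+N\chi(\cdot-\theta_0)$, for which $\lambda,\Lambda\asymp N$.

Since $\mathbb E_q\nabla H=0$, we have $|\nabla H(\mu)|\le C\sqrt{Nd}$. Strong convexity gives $|\mu-\theta_0|\le C\sqrt{d/N}$, and so $q(H\ne U)\le e^{-cN}$. Also $\nu/\pi\le1/\pi(|\theta-\theta_0|\le1/2)$. Parts 4 and 5 of Lemma 5 now give $\mathrm D_{\rm KL}(q\|\pi)=\tilde O(d^3/N^2)$.

It remains to approximate $q$ by pseudocoreset posteriors. For large $W$, put weight $W/(d+1)$ on each vertex of a simplex whose vertices have mean $\bar u:=2S^{-2}\mu/W$ and covariance $4(S^{-2}-I)/W-\bar u\bar u^T\succ0$. Up to a constant,
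$$V(\theta)=\tfrac12|\theta|^2-\theta\cdot S^{-2}\mu+\sum_mw_m\log\cosh(u_m\cdot\theta/2).$$
The last sum lies between $0$ and $\frac12\theta^T(S^{-2}-I)\theta$, and converges to the latter as $W\to\infty$. By dominated convergence, $\mathrm D_{\rm KL}(\rho\|\pi)\to\mathrm D_{\rm KL}(q\|\pi)$.

### B.2 Expansion of the potential for $a>2$

Rotate so that $\theta_0=(b,0)$, and write
$$\theta=\big(b(1+\tau),\,\zeta/\sqrt N\big),\qquad x_n=(\eta_n/b,\,x_n^\perp),\qquad\zeta,x_n^\perp\in\mathbb R^{d-1}.$$
Define the convex sets
$$\mathcal B:=\{|\theta-\theta_0|\le L\sqrt{d/N}\},\qquad\mathcal Z:=\{\theta\in\mathcal B:\max_n|x_n\cdot(\theta-\theta_0)|\le L^2\sqrt{d/N}\}.$$
Write $f\approx g$ if $f-g$ is an affine function plus a function whose $\theta$-gradient is $O(N^{-k-1})$ on $\mathcal B$.

Fix $0<\delta<\min\{1/2-1/a,\,1/(ak)\}$, and then a large constant degree $D$. For $i,l\ge0$ with $2\le i+l\le D$, let
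$$c_{il}(\eta):=\frac{\eta^l\varphi^{(i+l)}(\eta)}{i!\,l!},\qquad\bar c_{il}:=\mathbb E\,c_{il}(\eta_n).$$
The bounded function $c_{il}$ is the Taylor coefficient of $t^i\tau^l$ in $\varphi(\eta+\eta\tau+t)$. By parity, $\bar c_{il}=0$ for odd $i$.

On $\mathcal B$ we have $|x_n\cdot(\theta-\theta_0)|\le CLN^{-\delta}$. Taylor's theorem with $D$ large therefore gives
$$U-\tfrac12|\theta|^2\approx\sum_{i,l}\big(P_{il}(\zeta)+R_{il}(\zeta)\big)\tau^l.\tag{4}$$
Here $P_{il}$ is the expectation of $N^{-i/2}\sum_nc_{il}(\eta_n)(x_n^\perp\cdot\zeta)^i$, and $R_{il}$ is its centered part. Explicitly, $P_{il}=m_i\bar c_{il}N^{1-i/2}|\zeta|^i$, where $m_i$ is the $i$th standard normal moment. We identify forms with symmetric tensors.

**Lemma 8.** *With high probability, for all $(i,l)$:*

1. *Every entry of $R_{il}$ is $\tilde O(N^{-(i-1)/2})$.*
2. *For $i\ge2$, the $(d-1)^{i-1}\times(d-1)$ flattening of $R_{il}$ has operator norm $\tilde O((d/N)^{(i-1)/2})$.*
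3. *For $i\ge2$, $\sup_{\mathcal Z}|\nabla_\zeta R_{il}|=\tilde O(\sqrt{\mathcal E_{i-1}})$.*

*Proof.* For parts 1 and 2, truncate the summands according to part 1 of Lemma 5. This changes their means by $N^{-\omega(1)}$. Part 1 is then Hoeffding's inequality.

For part 2, omit the factor $N^{-i/2}$. Each summand has norm $O(d^{i/2})$. By Eq. (2), both matrix variances of the sum are $O(Nd^{i-1})$. The matrix Bernstein inequality [21] gives the bound $\tilde O(\sqrt{Nd^{i-1}}+d^{i/2})$, as required.

For part 3, note that $|x_n^\perp\cdot\zeta|\le2L^2\sqrt d$ on $\mathcal Z$. Clip $x_n^\perp\cdot\zeta$ at this level in the summands
$$c_{il}(\eta_n)(x_n^\perp\cdot v)(x_n^\perp\cdot\zeta)^{i-1},\qquad|v|=1,\quad|\zeta|\le L\sqrt d.$$
Clipping changes the means by $N^{-\omega(1)}$ and makes the sub-Gaussian norm $\tilde O(d^{(i-1)/2})$. A polynomially fine net of pairs $(v,\zeta)$ has logarithmic cardinality $O(dL)$, and the sums are $N^C$-Lipschitz. A union bound shows that the centered sum is uniformly $\tilde O(\sqrt{Nd}\,d^{(i-1)/2})$. Multiplying by $iN^{-i/2}$ gives the claim. ∎

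### B.3 Signed monomials from positive weights

Set $r_0:=\sqrt{(d-1)/N}$ and $r:=N^{-\delta}/\sqrt d$, so that $r_0/r\to0$. Let $\kappa_i:=r_0^{i-2}$ for $i\le2$, and $\kappa_i:=r^{i-2}$ for $i\ge3$.

**Lemma 9.** *There is a constant $c_1>0$ with the following property. For every unit $v\in\mathbb R^{d-1}$ and all coefficients $|p_{il}|\le c_1\kappa_i$, there are $O(1)$ pseudopoints with nonnegative weights such that*
$$\sum_mw_m\varphi(u_m\cdot\theta)\approx\sum_{i\le2,\;l}r_0^{i-2}\bar c_{il}(v\cdot\zeta)^i\tau^l+\sum_{i,l}p_{il}(v\cdot\zeta)^i\tau^l.\tag{5}$$

*Proof.* The functions $c_{il}$ are linearly independent. To see this, note that a linear relation is a polynomial in $\eta$ whose coefficients are rational in $e^\eta$. Each coefficient must vanish, by the complex periodicity of $e^\eta$. The derivatives of $\varphi$ within one coefficient have distinct degrees in $1/(1+e^\eta)$, so they are independent.

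Let $\mathcal K$ be the convex cone generated by the vectors $c(\eta):=(c_{il}(\eta))_{i,l}$. Both $\bar c$ and $\hat c:=\int c(\eta)\,\mathrm d\eta$ are interior to $\mathcal K$. Otherwise, a nonzero linear functional would be nonnegative on every $c(\eta)$ and have nonpositive integral against a positive density. It would then vanish on every $c(\eta)$, contradicting independence. Integration by parts shows that
$$\hat c_{il}=0\qquad\text{for }i\ge3.$$

Take small cubes in $\mathcal K$ centered at $\bar c$ and $\hat c$, and write their vertices as finite conic combinations. Every point of either cube is then a bounded nonnegative combination of the $c(\eta)$, with $\eta$ in a fixed finite set.

The pseudopoint $u=(\eta/b,\sqrt N\,r'v)$ has $u\cdot\theta=\eta+\eta\tau+r'v\cdot\zeta$. Use one family of such points with $r'=r_0$, representing $\bar c+h$, and multiply its weights by $r_0^{-2}$. Use a second family with $r'=r$, representing $\hat c+h'$, and multiply its weights by $c_2r^{-2}$. The total coefficient of $(v\cdot\zeta)^i\tau^l$ is
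$$r_0^{i-2}(\bar c_{il}+h_{il})+c_2r^{i-2}(\hat c_{il}+h'_{il}).$$
It equals the coefficient in Eq. (5) if we set
$$h_{il}=\frac{p_{il}-c_2r^{i-2}\hat c_{il}}{r_0^{i-2}}\quad(i\le2),\qquad h'_{il}=\frac{p_{il}-r_0^{i-2}\bar c_{il}}{c_2r^{i-2}}\quad(i\ge3),$$
and set all other entries of $h,h'$ to zero. Choose $c_2$ small, and then $c_1$ much smaller. Since $r_0/r\to0$, both perturbations stay inside the cubes.

Finally, the weights are $O(N)$, the locations have norm $O(\sqrt N)$, and $|\eta\tau+r'v\cdot\zeta|\le CLN^{-\delta}$ on $\mathcal B$. The Taylor remainders are therefore negligible for large $D$. ∎

### B.4 Assembling the pseudocoreset

Define the *cost* of a decomposition $\sum_mb_m(v_m\cdot\zeta)^i$, with unit $v_m$, to be $\|\sum_m|b_m|v_mv_m^T\|_{\rm op}$. We claim that each of the forms
$$R_{il}\quad(0\le i\le k),\qquad P_{il}\quad(4\le i\le k+1)\tag{6}$$
has a decomposition with $O(d^{k-1})$ terms and cost $o(\kappa_i)$.

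For $i=0,1$, use a single term. For $i=2$, use the spectral decomposition. By Lemma 8, the costs are $\tilde O(\sqrt N)$, $\tilde O(\sqrt d)$ and $\tilde O(\sqrt{d/N})$ respectively. All are $o(\kappa_i)$ because $a>2$.

For $i\ge3$ we use the polarization identity
$$\prod_{j=1}^i(f_j\cdot\zeta)=\frac1{2^ii!}\sum_{\epsilon\in\{\pm1\}^i}\epsilon_1\cdots\epsilon_i\Big(\sum_j\epsilon_jf_j\cdot\zeta\Big)^i.$$
If all $|f_j|\le1$, the matrix that defines the cost of this decomposition is at most $C\sum_jf_jf_j^T$.

Write $R_{il}=\varrho\sum_I\zeta_{I_1}\cdots\zeta_{I_{i-1}}(f_I\cdot\zeta)$, where $I\in[d-1]^{i-1}$. By Lemma 8, we can choose $\varrho=\tilde O(\sqrt d\,N^{-(i-1)/2})$ so that $|f_I|\le1$ and $\sum_If_If_I^T\preceq d^{i-2}I$. Polarization gives $O(d^{i-1})$ terms, with cost $O(\varrho d^{i-2})$. Thus
$$\text{cost}/\kappa_i=\tilde O\big(N^{\delta(i-2)}d^{(3i-5)/2}N^{-(i-1)/2}\big).$$
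For $i=3$, this is $\tilde O(N^\delta d^2/N)=o(1)$. For $4\le i\le k$ we have $a>3$, so it is $\tilde O(N^{\delta k}/d)=o(1)$.

For even $i$, expand $|\zeta|^i$ into $(d-1)^{i/2}$ monomials and polarize. This decomposes $P_{il}$ with cost $O((d/N)^{i/2-1})=O(r_0^{i-2})=o(\kappa_i)$. The number of terms is admissible, since $4\le i\le k+1$ implies $i/2\le k-1$. The claim follows.

For each term $b_m(v_m\cdot\zeta)^i\tau^l$ arising from Eq. (6), apply Lemma 9 with the single nonzero coefficient $p_{il}=\mathrm{sign}(b_m)c_1\kappa_i$. Multiply the resulting weights by $\lambda_m:=|b_m|/(c_1\kappa_i)$. The claim gives $\sum_m\lambda_mv_mv_m^T\preceq I$ for large $d$.

Diagonalize the difference between the two sides, and add at most $d-1$ groups with $p=0$ so that
$$\sum_m\lambda_mv_mv_m^T=I,\qquad\text{and hence}\qquad\sum_m\lambda_m=d-1.$$
The first sums in Eq. (5) now add up to exactly the terms $P_{il}\tau^l$ with $i\le2$. One further pseudopoint corrects the linear part to any desired precision. This is possible because the gradient of $w\varphi(-2h\cdot\theta/w)$ tends to $h$ uniformly on $\mathcal B$ as $w\to\infty$.

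We have used $O(d^{k-1})$ points. The unmatched terms in Eq. (4) are $R_{il}$ for $i\ge k+1$ and $P_{il}$ for $i\ge k+2$. On $\mathcal Z$, each has $\zeta$-gradient $\tilde O(\sqrt{\mathcal E_k})$, by Lemma 8 or by direct calculation. By homogeneity, each has value $\tilde O(\sqrt{d\mathcal E_k})$, which controls the $\tau$-derivative. Therefore
$$\sup_{\mathcal Z}|\nabla_\theta(V-U)|^2=\tilde O(N\mathcal E_k).\tag{7}$$

### B.5 From gradients to KL divergence

Let $\mathcal Z_t:=\theta_0+t(\mathcal Z-\theta_0)$. We first show that $\pi(\mathcal Z_{1/2}^c)=N^{-\omega(1)}$. Part 5 of Lemma 5 handles the ball constraint, so it remains to control each $x_n\cdot(\theta-\theta_0)$.

Chevet's inequality and Gaussian concentration [22] give $\sup_{|v|=1}\sum_n|x_n\cdot v|^3\le C(N^{1/3}+\sqrt d)^3\le CN$. So $\nabla^2U$ is $CN$-Lipschitz. Expand the identity $\mathbb E_\pi\nabla U=0$ at $\theta_0$, and use $\mathbb E_\pi|\theta-\theta_0|^2\le Cd/N$. This gives
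$$\mathbb E_\pi\theta-\theta_0=-\nabla^2U(\theta_0)^{-1}\nabla U(\theta_0)+O(d/N).$$
The Hessian does not depend on the labels. Hoeffding's inequality over the labels, together with $a>2$, yields $\max_n|x_n\cdot(\mathbb E_\pi\theta-\theta_0)|\le CL\sqrt{d/N}$ with high probability.

Restricting $\pi$ to $|\theta-\theta_0|\le1$ changes its probabilities and mean by $O(e^{-cN})$. The restriction is $cN$-strongly log-concave, so $x_n\cdot\theta$ is sub-Gaussian about its mean with variance proxy $Cd/N$. This proves the tail bound for $\pi$.

Next we bound the tail of $\rho$. By Eq. (7), the oscillation of $V-U$ on $\mathcal Z$ is $\tilde O(\sqrt{d\mathcal E_k})=o(1)$. Hence $\log\rho(\mathcal Z_1)-\log\rho(\mathcal Z_{1/2})=N^{-\omega(1)}$. Since $\rho$ is log-concave, $t\mapsto\log\rho(\mathcal Z_t)$ is concave. It follows that $\rho(\mathcal Z_{N^3})\le(1+N^{-\omega(1)})\rho(\mathcal Z)$.

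The set $\mathcal Z$ contains the ball of radius $N^{-1/2}$ about $\theta_0$. Moreover, $V$ is $1$-strongly convex with $|\nabla V(\theta_0)|\le N$. Thus $\rho(\mathcal Z_{N^3}^c)=N^{-\omega(1)}$, and so $\rho(\mathcal Z^c)=N^{-\omega(1)}$.

We also have $V\ge V(\theta_0)-N^2/2$ everywhere, and $V\le V(\theta_0)+N$ on that small ball. Together with part 2 of Lemma 5, these give $\log(\rho/\pi)\le CN^2(1+|\theta|^2)$. By Cauchy–Schwarz, $\mathcal Z^c$ contributes at most $N^{-\omega(1)}$ to the divergence.

Finally, the restriction $\pi_{\mathcal Z}$ is $cN$-strongly log-concave. The log-Sobolev inequality and Eq. (7) give
$$\mathrm D_{\rm KL}(\rho\|\pi)\le\mathrm D_{\rm KL}(\rho_{\mathcal Z}\|\pi_{\mathcal Z})+N^{-\omega(1)}=\tilde O(\mathcal E_k).\qquad∎$$

## C Proofs of Proposition 1 and Theorem 3

### C.1 At most $d$ pseudopoints

If $M\le d$, some unit vector $v$ satisfies $u_m\cdot v\ge0$ for all $m$. Since $\varphi$ is decreasing, $V(\theta+tv)\le V(\theta)+C$ for $|\theta|\le b+1$ and $0\le t\le1$.

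By Lemma 5, a ball about $\theta_0$ of some radius $t_*\to0$ has $\pi$-mass $1-o(1)$. It has $\lfloor1/(3t_*)\rfloor$ disjoint translates by vectors $tv$ with $0\le t\le1$. Each translate has at least $e^{-C}$ times the $\rho$-mass of the ball. That mass is therefore $O(t_*)$, which proves the second claim of Theorem 3.

### C.2 Localization

We prove the remaining claims together. Let $j:=k+1$ for pseudocoresets and $j:=k$ for coresets. If $a<3/2$, Eq. (1) is eventually independent of $k$, so it suffices to treat the strongest case, $k=2$. Put
$$\Delta:=\min\{1,\sqrt{\mathcal E_{j-1}}\},\quad\varepsilon:=N^{-\delta/2}\Delta,\quad s:=N^{-\delta/(4j)}\min\{1,N^{1/3}/\sqrt d\},\quad\sigma:=s/\sqrt N.$$
Direct substitution gives
$$\sigma\sqrt d\le N^{-1/6},\qquad\sigma^6N(d^3+Nd)L\to0,\qquad\varepsilon\sigma^{-j}\le CN^{-\delta/4}\sqrt{Nd^j}.\tag{8}$$

Call a dataset *bad* if it satisfies the conclusions of Lemma 5 and has a summary that obeys Eq. (1) and $\mathrm{TV}(\rho,\pi)\le N^{-\delta}\Delta$. Fix one such summary for each bad dataset, discarding points with $w_m=0$ or $u_m=0$. All estimates below are uniform over bad datasets. We show that they are contained in an event of probability $o(1)$.

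Let $F:=\log(\pi/\rho)$. Since $2\,\mathrm{TV}(\rho,\pi)=\mathbb E_\pi|1-e^{-F}|$, we have $\pi(|F|>\varepsilon)=o(1)$.

Let $\theta^*$ minimize $V$, and set $v_m:=u_m/|u_m|$. Let $g_m\ge0$ be the function $t\mapsto w_m\varphi(|u_m|t)$ minus its tangent line at $v_m\cdot\theta^*$. Then
$$V(\theta)-V(\theta^*)=\tfrac12|\theta-\theta^*|^2+\sum_mg_m(v_m\cdot\theta).$$
Apply Eq. (3) to $\rho$, and use $\pi\le e^\varepsilon\rho$ on $\{|F|\le\varepsilon\}$. This shows that, with $\pi$-probability $1-o(1)$, every $g_m(v_m\cdot\theta)$ is at most $N$.

Fix a large constant degree $D$. The *breakpoints* of $g_m$ are the solutions of $g_m=N$ and the zeros of $g_m^{(D+1)}$ and $g_m^{(D+2)}$. There are at most $2D+5$ of them. Call $m$ *rough at $\theta$* if $v_m\cdot\theta$ lies within $\ell:=\sqrt{s/N}$ of a breakpoint. By part 6 of Lemma 5, the expected number of rough indices is $O(M\sqrt s)=o(M/L^2)$.

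Consequently, there is a set $A$ with $\pi(A)=1-o(1)$ on which
$$|F|\le\varepsilon,\qquad b/2\le|\theta|\le2b,\qquad\max_mg_m(v_m\cdot\theta)\le N,$$
and at most $M/L^2$ indices are rough. For coresets, part 6 of Lemma 5 also lets us require $|u_m\cdot(\theta-\theta^*)|\ge N^{-2}$ on $A$, for every $m$.

As in stochastic localization [8], condition $\theta\sim\pi$ on the observation $\xi=\theta+\sigma z$, with $z\sim\gamma$. By averaging, some conditional law
$$\nu\propto\exp\big(-U(\theta)-|\theta-\xi|^2/(2\sigma^2)\big)$$
has $\nu(A)=1-o(1)$. Lemma 6, part 4 of Lemma 5 and Eq. (8) give $q=\mathcal N(\mu,S^2)$ with $\frac\sigma2I\preceq S\preceq\sigma I$ and $\mathrm{TV}(q,\nu)=o(1)$.

Shrink $A$ by requiring $|v\cdot(\theta-\mu)|\le\sigma L|v|$ for every $v$ among the $u_m$ and the $x_n$. We still have $q(A)=1-o(1)$. Fix any $\bar\theta\in A$. From now on, "rough" means rough at $\bar\theta$.

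### C.3 Reduction to a tensor

We show that every bad dataset satisfies
$$\Big\|T_j(\theta)-\sum_{m\le M}b_mv_m^{\otimes j}-Y\Big\|_F\le CN^{-\delta/4}\sqrt{Nd^j}\tag{9}$$
for some $\theta\in A$ and some scalars $b_m$. For coresets, $Y=0$. For pseudocoresets, $|b_m|\le N^C$, and $Y$ belongs to a deterministic set of logarithmic cardinality $O(Md/L+d^2L)$.

We use the following fact about polynomials $f$ of degree at most $D$:
$$\gamma(|f|\le t)\ge\tfrac12\quad\Longrightarrow\quad\mathbb E_\gamma\|\nabla^jf\|_F^2\le D^j\,\mathbb E_\gamma f^2\le Ct^2.\tag{10}$$
The first inequality follows from the Hermite expansion. The second follows from the Carbery–Wright inequality $\gamma(|f|\le t)\le CD(t/\|f\|_{L^2(\gamma)})^{1/D}$ [5].

Since $\sigma\sqrt d\le N^{-1/6}$, the degree-$D$ Taylor polynomials of the data terms at $\bar\theta$ are accurate on $A$. For large $D$, their total error is at most $\varepsilon/2$ in value and $o(1)$ in the $j$th derivative.

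**Coresets.** In the integral formula for $g_m(v_m\cdot\bar\theta)\le N$, retain only the part of the range within $N^{-2}$ of $u_m\cdot\bar\theta$. Since $\log\varphi''$ is Lipschitz, this gives $w_m\varphi''(u_m\cdot\bar\theta)\le CN^5$. The bound $|\varphi^{(D+1)}|\le C\varphi''$ then shows that the coreset terms also have total Taylor error at most $\varepsilon/2$ on $A$, for large $D$.

The Taylor polynomial of $F$ is therefore bounded by $2\varepsilon$ on $A$. Apply Eq. (10) in the coordinates $\theta=\mu+Sz$. By Markov's inequality, its $j$th derivative in $\theta$ has norm at most $C\varepsilon\sigma^{-j}$ at some point of $A$. Eq. (8) now gives Eq. (9).

**Pseudocoresets.** Suppose $m$ is not rough, and let $\bar t:=v_m\cdot\bar\theta$. On $[\bar t-\ell,\bar t+\ell]$ we have $0\le g_m\le N$, and $g_m^{(D+1)}$ is monotone with constant sign.

We use a derivative estimate familiar from Yomdin's parametrization method [23]. If $|t-\bar t|\le\ell/2$, then $|g_m^{(D+1)}|\ge|g_m^{(D+1)}(t)|$ on an interval of length $\ell/2$ on one side of $t$. A finite difference of order $D+1$ on that interval gives $|g_m^{(D+1)}(t)|\le CN\ell^{-D-1}$.

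For $|t-\bar t|\le2\sigma L$, the Taylor error is thus at most $CN(2\sqrt sL)^{D+1}$. This is at most $\varepsilon/(2N)$ for large $D$. The Taylor polynomial is bounded by $N+1$ on this interval, so its coefficients are at most $N^C$.

In the coordinates $\theta=\mu+Sz$, we have shown that $|G+P|\le2\varepsilon$ on $A$, where
$$G:=\sum_{m\text{ rough}}\min\{N,g_m(v_m\cdot\theta)\}.$$
Here $P$ is a quadratic, plus the Taylor polynomials of the other $g_m$, minus those of the data terms. By Lemma 7 and Markov's inequality, there is a function $G_0$ in a deterministic set of logarithmic cardinality $O((M/L^2)\,dL)$ such that
$$\gamma(|G_0+P|\le3\varepsilon)=1-o(1).$$

Group the bad datasets according to $G_0$, and choose one representative from each group. If $P'$ is the polynomial of the representative, then $\gamma(|P-P'|\le6\varepsilon)=1-o(1)$. The nonpolynomial part has cancelled, so Eq. (10) applies. Hence there is a point $\theta=\mu+Sz\in A$ with $\|\nabla^j(P-P')(z)\|_F\le C\varepsilon$.

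Since $j\ge3$, the quadratic disappears on differentiation. Returning to the coordinates $\theta$ gives Eq. (9) with $Y=-(S^{-1})^{\otimes j}\nabla^jP'(z)$. Within a group, $P'$ is fixed, and $Y$ is an $N^C$-Lipschitz function of the $O(d^2)$ polynomially bounded parameters $(S^{-1},z)$. Rounding these parameters gives the required deterministic set.

### C.4 Random tensors are far from all such approximations

Let $d':=\lfloor d/L^2\rfloor$ and $K:=\binom{d'}{j-1}$, and define
$$\psi(x):=(x_{i_1}\cdots x_{i_{j-1}})_{i_1<\dots<i_{j-1}\le d'}\in\mathbb R^K,\qquad\frac1{n_*}:=\frac1N+\frac{\sqrt L}K.$$
With high probability,
$$|\psi(x_n)|^2=(1+o(1))K\ \text{ for all }n,\qquad\sum_{n\ne n'}\big(\psi(x_n)\cdot\psi(x_{n'})\big)^2\le\sqrt L\,N^2K.\tag{11}$$
The first statement holds because $\sum_{i\le d'}x_{ni}^2=(1+o(1))d'$ and $\|x_n\|_\infty\le L$, uniformly in $n$. The second is Markov's inequality, since $\mathbb E\psi\psi^T=I$.

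Round $\theta$ in Eq. (9) to a polynomially fine grid. For pseudocoresets, also round the first $d'$ coordinates of each $v_m$, and fix $Y$. The rounding changes Eq. (9) by $o(1)$. Since $j-1=k$, we have $M/n_*\le1-\alpha+o(1)$ and $n_*\ge d^{1+c}$. The logarithm of the number of choices is therefore
$$O(Md'L+Md/L+d^2L)=o(dn_*).$$
For coresets, fix the set of selected indices instead. Now $j=k$, so $dn_*\ge c\min\{dN,\,d^k/L^{2k-3/2}\}$. The logarithm of the number of choices is $O(ML+dL)$, which is again $o(dn_*)$.

It remains to show that, for each fixed choice, Eqs. (9) and (11) and part 3 of Lemma 5 hold together with probability at most $e^{-cdn_*}$.

Let $E$ be the subspace orthogonal to $\theta$ and to the first $d'$ coordinate vectors. Its dimension $d''$ is at least $d/2$. Let $J$ be the set of indices with $|\varphi^{(j)}(x_n\cdot\theta)|\ge c_0$, excluding the selected indices in the coreset case. Condition on all the covariates except the projections $x_n''$ onto $E$ for $n\in J$. These projections remain independent standard Gaussians.

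The conditioning determines $J$ and whether Eq. (11) holds. We may thus assume Eq. (11). We may also assume $|J|\ge(1-\alpha/4)N$ for pseudocoresets and $|J|\ge3\alpha N/4$ for coresets.

Restrict the first $j-1$ tensor indices to increasing tuples in $[d']$, and project the last index onto $E$. This map does not increase the Frobenius norm, and it sends $x^{\otimes j}$ to $\psi(x)\otimes x''$. The image of $T_j(\theta)$ is Gaussian, with covariance at least $c_0^2\,\Sigma\otimes I_E$, where
$$\Sigma:=\sum_{n\in J}\psi(x_n)\psi(x_n)^T,\qquad\operatorname{tr}\Sigma=(1+o(1))|J|K,\qquad\|\Sigma\|_F^2\le(1+o(1))\frac{N^2K^2}{n_*}.$$

The image of $\sum_mb_mv_m^{\otimes j}$ lies in a subspace $\mathcal L$ that is fixed under the conditioning. For pseudocoresets, $\mathcal L=\operatorname{span}\{\psi(v_m)\}\otimes E$, of dimension at most $Md''$. For coresets, $\mathcal L$ is spanned by the images of the selected $x_n^{\otimes j}$, and has dimension at most $M$.

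Let $\Pi$ be the projection onto $\mathcal L^\perp$, and put $\Gamma:=\Pi(\Sigma\otimes I_E)\Pi$. By Cauchy–Schwarz,
$$\operatorname{tr}\Gamma\ge d''NK\left(\frac{|J|}N-\sqrt{\frac{\dim\mathcal L}{d''n_*}}-o(1)\right)\ge c\,dNK.$$
In the last step, the square root is at most $1-\alpha/2+o(1)$ for pseudocoresets and is $o(1)$ for coresets. We also have $\operatorname{tr}\Gamma^2\le2dN^2K^2/n_*$.

For $g\sim\mathcal N(0,\Gamma)$, the lower-tail bound of [15] states that
$$\mathbb P\big(|g|^2\le\tfrac12\operatorname{tr}\Gamma\big)\le\exp\left(-\frac{(\operatorname{tr}\Gamma)^2}{16\operatorname{tr}\Gamma^2}\right)\le e^{-cdn_*}.$$
By Anderson's inequality, shifting the mean or increasing the covariance can only decrease this probability. Outside an event of probability $e^{-cdn_*}$, the left side of Eq. (9) is therefore at least
$$c\sqrt{dNK}\ge c\sqrt{Nd^j}\,/L^{j-1}.$$
This contradicts Eq. (9) for large $d$. A union bound over the $e^{o(dn_*)}$ choices completes the proofs of Proposition 1 and Theorem 3. ∎
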